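# The Optimal Rate of LP-Based Methods for Variational Inequalities with a Lipschitz Direction Map in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone Lipschitz variational inequalities on bounded convex sets whose linear subproblem has a solution Y(x) that is Lipschitz in x, with constant L_Y. We allow every method whose iterates are convex combinations of the starting point and the values of Y at earlier iterates. For normalized data, L_Y ≥ 24 and ε below a fixed power of 1/L_Y, the worst-case number of subproblems needed to reach gap ε in reflexive Banach spaces has exact order L_Y ln²(1/ε). In Hilbert space, the lower bound holds up to a factor ln(L_Y ln(1/ε)). The O(1/k) estimate of Zhu and Marcotte can thus be improved to exp(−c√k) by changing the method. No method of this class guarantees a geometric rate, even for smooth convex minimization.

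**Keywords:** Banach spaces, variational inequalities, Frank-Wolfe algorithm, simplicial decomposition, lower bounds

## 1. Introduction

Let $C$ be a nonempty, bounded, closed and convex set in a reflexive Banach space $X$, and let $F:C\to X^*$ be monotone. We look for $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1}$$

The linear subproblem (LP) at $x$ and the gap functional are

$$Y(x)\in\arg\min_{y\in C}\langle F(x),y\rangle,\qquad \phi(x)=\langle F(x),x-Y(x)\rangle.\tag{2}$$

Zhu and Marcotte [15, Corollary 1] analyze the iteration

$$x^{k+1}=x^k+t_k(Y(x^k)-x^k),\qquad t_k\in[0,1],\tag{3}$$

when $Y$ is single-valued. If $Y$ and $F'$ are Lipschitz on $C$, their optimal stepsize rule gives $\phi(x^k)=O(1/k)$. If $F$ is also strongly monotone, the rate is geometric. We ask for the best rate that the Lipschitz continuity of $Y$ allows without strong monotonicity.

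Earlier results suggest a geometric rate. Such rates are known on strongly convex sets when the gradients stay away from zero, for minimization (Levitin and Polyak [10]) and for saddle points (Gidel, Jebara and Lacoste-Julien [4]). They are also known for composite problems with a strongly convex term (Zhao and Zhu [14]). In each case the hypotheses make the solution of the subproblem Lipschitz. Moreover, the gap decays exponentially along the continuous-time version of (3). Hough [8] uses this fact to prove convergence for vanishing, nonsummable stepsizes in finite dimension, and points to the discontinuity of $Y$ as the obstacle to transferring the rate. Harks [7] obtains rates on polytopes.

The lower bounds for polytopes [1, 9] and for strongly convex sets [5, 6] are polynomial. They do not assume a bound on the Lipschitz constant of $Y$, and Theorem 1 below beats every polynomial rate once such a bound is given.

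We prove three things, with normalized data, $k\ge L_Y\ge24$, and up to polynomial factors in $k$.

- The optimal worst-case rate of LP-based sequences (Definition 1) in reflexive Banach spaces is $\exp(-\Theta(\sqrt{k/L_Y}))$ (Theorems 1 and 4).
- In Hilbert space, these sequences cannot beat $\exp(-O(\sqrt{k\ln k/L_Y}))$ (Theorem 5).
- No stepsize rule gives iteration (3) itself a superpolynomial rate (Theorem 6).

The lower bounds hold for convex programs that satisfy the assumptions of the $O(1/k)$ estimate in [15]. We now fix the terminology. The letter $c$ denotes positive absolute constants, which may change from line to line.

*Definition 1.* A sequence starting at $x^0\in C$ is *LP-based* if, for all $i\ge1$,

$$x^i\in\operatorname{conv}\{x^0,Y(x^0),\dots,Y(x^{i-1})\}.$$

The coefficients may be chosen with full knowledge of the problem. The class contains (3) under every stepsize rule, its away-step and pairwise variants, and simplicial decomposition.

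*Definition 2.* Let $I=\{0,\dots,k\}$. A *schedule* is a nonnegative array $\lambda=(\lambda_{ij})_{i,j\in I}$ with $\lambda_{ij}=0$ for $j\ge i$ and with row sums at most one. Its *trajectory* under a map $P$ is

$$x^i=x^0+\sum_{j<i}\lambda_{ij}\,(P(x^j)-x^0),\qquad i\in I.$$

We write $\lambda_i(T)=\sum_{j\in T}\lambda_{ij}$ for a set $T$, and $\lambda_i(\chi)=\sum_j\lambda_{ij}\chi(j)$ for a function $\chi$.

The first $k+1$ terms of an LP-based sequence form the trajectory of some schedule under $Y$.

*Definition 3.* A *regular program* consists of a compact convex set $C$ of diameter at most one, a point $x^0\in C$ and a convex function $f$ on $C$. With $F=f'$, we require that on $C$:

- $\|F\|\le1$, $\|F'\|\le1$, and $F'$ is 1-Lipschitz;
- $Y$ is single-valued and $L_Y$-Lipschitz.

The program is *$\epsilon$-hard* for a schedule if the trajectory under $Y$ satisfies $f(x^i)-f^*\ge\epsilon$ for all $i\in I$, where $f^*=\min_Cf$.

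In a regular program, both $\phi(x)$ and the distance from $x$ to the solution set are at least $f(x)-f^*$.

Two elementary facts will be needed. The first follows by induction, and the second by conditioning on all coordinates but one.

**LEMMA 1** *Let $\beta,A\ge0$. If $e_0=0$ and $e_i\le\beta+A\max_{j<i}e_j$ for $i\ge1$, then $e_i\le\beta(A+1)^i$.*

**LEMMA 2** *If $a$ is uniform on $[0,1]^n$ and $v\in R^n$ is fixed, then $|\langle a,v\rangle|<\alpha\|v\|_\infty$ has probability at most $2\alpha$.*

## 2. Convergence analysis of an implicit scheme

In this section $C$ has diameter $D$, the operator $F$ is monotone and $L_F$-Lipschitz, and $Y$ is an $L_Y$-Lipschitz selection in (2), with $L_Y\ge1$.

We approximate the implicit step $z=(1-t)x+tY(z)$ by fixed point iteration. This device is familiar from Nemirovski's prox-method [11] and from the clairvoyant updates of [13]. Anticipatory fictitious play [2] uses a single look-ahead of the same kind.

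**Implicit scheme:** Set $t=1/(2L_Y)$ and $y^0=Y(x^0)$. In cycle $n\ge1$, set $m=\lceil tn\rceil$ and compute

$$z^0=y^{n-1},\qquad z^{j+1}=(1-t)y^{n-1}+tY(z^j)\quad(0\le j<m),\qquad y^n=z^m.$$

Listed in the order of their computation, these points form an LP-based sequence.

**LEMMA 3** *If $x,z\in C$ and $z^+=(1-t)x+tY(z)$, then*

$$\phi(z^+)\le(1-t)\phi(x)+L_FL_Y\|z^+-z\|^2.$$

**Proof:** We have

$$\phi(z^+)=(1-t)\langle F(z^+),x-Y(z)\rangle+\langle F(z^+),Y(z)-Y(z^+)\rangle.$$

Since $z^+-x=t(Y(z)-x)$, monotonicity bounds the first pairing by $\langle F(x),x-Y(z)\rangle\le\phi(x)$. By the optimality of $Y(z)$, the second is at most $\langle F(z^+)-F(z),Y(z)-Y(z^+)\rangle$. ■

**THEOREM 1** *Let $k\ge\max\{3,L_Y\}$. The last point $y^n$ obtained within $k$ linear subproblems satisfies*

$$\phi(y^n)\le3L_FD^2\exp\Big(-\tfrac18\sqrt{k/L_Y}\Big).$$

**Proof:** First,

$$\phi(y^0)\le\langle F(y^0)-F(x^0),y^0-Y(y^0)\rangle\le L_FD^2.$$

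The inner iteration contracts with ratio $1/2$, so $\|z^m-z^{m-1}\|\le2^{1-m}tD$. Lemma 3 and $4^{-m}\le e^{-tn}$ give

$$\phi(y^n)\le e^{-t}\phi(y^{n-1})+2tL_FD^2e^{-tn}.$$

Hence

$$\phi(y^n)\le L_FD^2(1+2tn)e^{-tn}\le2L_FD^2e^{-tn/2}.$$

The first $n$ cycles use at most $1+n+tn^2$ subproblems. For $n=\lfloor\sqrt{kL_Y}/2\rfloor$, this number is at most $1+5k/8\le k$, and $tn\ge\frac14\sqrt{k/L_Y}-\frac12$. The claim follows since $2e^{1/4}<3$. ■

## 3. A generic construction of hard problems

To reach accuracy $\epsilon$, the implicit scheme computes about $L_Y\ln(1/\epsilon)$ approximate fixed points, at about $\ln(1/\epsilon)$ subproblems each. We build problems that force both factors. In them, $Y(x)$ carries a penalized component unless $x$ already gives weight to LP solutions computed near $x$. Good iterates must therefore be made of approximate fixed points. A group of coordinates, called the clock, forces many of these points to lie far apart.

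From now on $L_Y\ge24$ and the integer $k\ge L_Y$ are fixed. We set

$$L=L_Y/2,\qquad\theta=1-6/L\ge e^{-12/L},\qquad[s]=\min\{1,\max\{0,s\}\}.$$

The space $R^n$ carries one of two kinds of norm, $\max_j\omega_j|x_j|$ or $(\sum_j\omega_j^2x_j^2)^{1/2}$, with weights $\omega_j\in(0,1]$. It is thus isometric to $\ell_\infty^n$ or $\ell_2^n$. A map $P$ is *triangular* if each $P_j(x)$ depends only on $x_1,\dots,x_{j-1}$.

We first show that suitable triangular maps are close to LP maps.

**LEMMA 4** *Let $Q=[0,1]^n$, and let $P:R^n\to Q$ be triangular and $A$-Lipschitz. Let $Z\subseteq Q$ be closed and convex, and contain all points of $Q$ within some fixed positive distance of the range of $P$. Let $g$ be convex and $C^\infty$, with*

$$\partial_jg(x)\ge0,\qquad P_j(x)\,\partial_jg(x)=0\qquad\forall x\in Z,\ \forall j.\tag{4}$$

*For every $\eta>0$ there are $C^\infty$ functions $G$ and $\Psi$, convex on $Q$, such that:*

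(i) *On $Q$ we have $0\le\Psi\le\eta$, and $G$ and its first three derivatives are bounded by $\eta$.*

(ii) *Give a new coordinate $h$ the weight one, and let*

$$C=\{(x,h):x\in Z,\ \Psi(x)\le h\le\eta\},\qquad f(x,h)=g(x)+G(x)+h.$$

*Then $Y$ is single-valued and $(A+1)$-Lipschitz on $C$, and its first component is within $\eta$ of $P(x)$.*

**Proof:** Let $\kappa>0$ be small. Convolution gives a $C^\infty$, triangular, $A$-Lipschitz map $\tilde P$ with $|\tilde P_j-P_j|\le\kappa$. Put

$$\rho_j(x)=\kappa x_j+2\kappa-\tilde P_j(x),\qquad G_j=\frac{\rho_j^2}{2\kappa},$$

$$G=\sum_jW_jG_j,\qquad\Psi(y)=\frac12\sum_jW_jy_j^2,$$

where the positive numbers $W_1,W_2,\dots$ are chosen in turn.

The function $G_j$ depends only on $x_1,\dots,x_j$, and $\partial_{jj}G_j=\kappa$. Suppose that the Hessian of $\sum_{l<j}W_lG_l$ in the first $j-1$ variables is positive definite on $Q$. After $W_jG_j$ is added, the Schur complement of the corner entry $W_j\kappa$ equals that Hessian plus $O(W_j)$, uniformly on $Q$. Positive definiteness is therefore preserved when $W_j$ is small. This makes $G$ convex on $Q$.

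Next, $\partial_jG=W_j(\rho_j+e_j)$, where

$$e_j=\sum_{l>j}(W_l/W_j)\,\partial_jG_l.$$

We take each $W_l$ small enough, both absolutely and relative to its predecessors, that (i) holds, that $|e_j|\le\kappa$ on $Q$, and that $e=(e_j)$ and $\Psi$ are $\kappa$-Lipschitz on $Q$.

The subproblem at $(x,h)$ amounts to minimizing the strictly convex function $\langle g'(x)+G'(x),y\rangle+\Psi(y)$ over $Z$. Its minimizer over $Q$ is

$$y_j=\big[-\rho_j(x)-e_j(x)-\partial_jg(x)/W_j\big].$$

If $\partial_jg(x)>0$, then $P_j(x)=0$, and so $\rho_j(x)+e_j(x)\ge0$. In all cases, therefore,

$$y_j=\big[\tilde P_j(x)-\kappa x_j-2\kappa-e_j(x)\big].$$

Thus $|y_j-P_j(x)|\le5\kappa$. For small $\kappa$ this gives $y\in Z$, and hence $Y(x,h)=(y,\Psi(y))$. The Lipschitz constant of $Y$ is at most $(A+2\kappa)(1+\kappa)$, and (ii) follows. ■

*Definition 4.* A *base* consists of the following data.

- A space $R^n$ normed as above, whose first coordinates $w_0,\dots,w_k$ (the *clock*) have weight one.
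- A triangular $(L+1)$-Lipschitz map $P:R^n\to[0,1]^n$ with $P_{w_0}=1$ and $P_{w_m}=[Lw_{m-1}]$ for $1\le m\le k$.
- A finite list of *tests* $(\psi,\tau)$, where $\psi:R^n\to[0,1]$ is Lipschitz and $0<\tau\le1$.

The base has *size* $E\ge k$ if $n$, the number of tests, the reciprocals of the weights, the numbers $1/\tau$ and the Lipschitz constants of the $\psi$ are all at most $E$.

Fix a schedule, and let $x^i$ be its trajectory under $P$ from $x^0=0$. The index $i$ *fails* the test $(\psi,\tau)$ if

$$\lambda_i\Big(\Big\{j:\ \psi(x^j)=1,\ \ \sum_l\lambda_{jl}\psi(x^l)\le\tau/8\Big\}\Big)\ge\tau.\tag{5}$$

An index that fails no test is *clean*. Define

$$S_0=I,\qquad S_{n+1}=\{i\text{ clean}:\ L\lambda_i(S_n)\ge4\}.$$

By induction, these sets decrease.

*Definition 5.* The base has *cost* $N>0$ for the schedule if the following holds. Whenever $i$ is clean and $L\lambda_i(T)\ge1$, at least $N$ indices $q$ satisfy $L\|w^q-w^p\|_\infty\le1$ for some $p\in T$.

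**LEMMA 5** *If the base has cost $N$ and $J>(k+1)/N$, then $S_J=\emptyset$.*

**Proof:** By induction, $w_m^i=0$ for $i\le m$. Let $A_m=\{j:Lw_m^j<1\}$ and $A_{-1}=\emptyset$. Then $A_k=I$, and

$$w_m^i\ge\lambda_i(I\setminus A_{m-1}).\tag{6}$$

Suppose that $S_J\ne\emptyset$. For $n<J$, let $m_n$ be the least $m$ such that $L\lambda_i(S_n\cap A_m)\ge1$ for some $i\in S_{n+1}$. It exists because $m=k$ qualifies. Put $T_n=S_n\cap A_{m_n}$.

By minimality and (6), every $i\in S_{n+1}$ has $Lw_{m_n}^i>3$. Every $p\in T_n$ has $Lw_{m_n}^p<1$. Since $T_{n'}\subseteq S_{n+1}$ for $n'>n$, the clocks of indices in different sets $T_n$ are more than $2/L$ apart.

Definition 5 applies to each $T_n$. It yields $J$ disjoint subsets of $I$, each with at least $N$ elements. This contradicts $JN>k+1$. ■

**THEOREM 2** *Consider a base of size $E$ and an integer $J\ge1$ with $J\le E$ and $\theta^{-J}\le E$. There is a regular program that is $E^{-c}$-hard for every schedule with $S_J=\emptyset$. Its norm is of the same kind as that of the base. Its dimension exceeds that of the base by $J+1$ plus twice the number of tests.*

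**Proof:** *The map.* For each test, append coordinates $v$ and $u$, starting at $0$. Then append $b_0,\dots,b_{J-1}$, starting at $1$. Extend $P$ by

$$P_v=\psi,\qquad P_u=\min\{\psi,\,[2-8v/\tau]\},$$

$$P_{b_0}=0,\qquad P_{b_n}=\max\{\Gamma,\,[Lb_{n-1}-L+5]\}\quad(n\ge1).$$

Here $\Gamma$ is the maximum of $[8u/\tau-6]$ over the tests, and $\Gamma=0$ if there are none. The extended map is triangular.

Give the coordinates $v$, $u$, $b$ the weights $\omega$, $\omega^2$, $\omega^3$, where $\omega=1/(27E^2)$. The dependence of $P_{b_n}$ on $b_{n-1}$ acts as an $L$-Lipschitz shift on the $b$-block. All other dependence contributes at most $9E\omega$ to the weighted Lipschitz constant of each new coordinate. There are at most $3E$ new coordinates, so the extended map is $(L+2)$-Lipschitz in either kind of norm.

Let $Z$ be the set of points of the unit cube with $u\le v+\tau/8$ for every test. Since $P_u\le P_v$, this set meets the requirement of Lemma 4.

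*The objective.* Let $g_0$ be the maximum of the affine pieces

$$\theta^nb_n\quad(0\le n<J),\qquad 8u/\tau-4\quad(\text{one for each test}).$$

Then $g_0\ge0$ on $Z$, and $g_0(0)=0$. Put $\delta=\theta^J/L$. We claim that if a piece is at least $g_0(x)-\delta$ at a point $x\in Z$, then the corresponding coordinate of $P(x)$ vanishes.

For a test piece, $8u/\tau-4\ge-1$ gives $u\ge3\tau/8$. Hence $v\ge\tau/4$ and $P_u=0$.

For the piece $\theta^nb_n$, we have $g_0(x)\le\theta^n+\delta\le2$, so $\Gamma=0$. If $n\ge1$, we also have $\theta^{n-1}b_{n-1}\le\theta^n+\delta$. Therefore $b_{n-1}\le\theta+1/L=1-5/L$, and $P_{b_n}=0$. This proves the claim.

The pieces have a common Lipschitz constant $A\le E^c$. Convolve $g_0$ with a smooth product probability kernel supported in the ball of radius $\delta/(2A)$, and call the result $g$. Then $g$ is convex, nondecreasing in each coordinate, and within $\delta/2$ of $g_0$. Its first three derivatives are bounded by $E^c$, since the dimension, $A$ and $1/\delta$ are all at most $E^c$.

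If $\partial_jg(x)>0$, the piece belonging to coordinate $j$ attains the maximum at some point within $\delta/(2A)$ of $x$. At $x$, that piece is then at least $g_0(x)-\delta$. The claim now gives (4).

*The trajectory under $P$.* If $i$ fails a test, each $j$ in the set in (5) has $\psi(x^j)=1$ and $v^j\le\tau/8$, so $P_u(x^j)=1$. Hence $u^i\ge\tau$, and

$$g_0(x^i)\ge4,\qquad\Gamma(x^i)=1.\tag{7}$$

We show by induction on $n<J$ that $P_{b_n}(x^j)=1$ for every $j\notin S_n$. For $n=0$ there is nothing to prove. If the statement holds for $n$, then

$$b_n^i\ge1-\lambda_i(S_n)\qquad\forall i\in I.$$

An index $i\notin S_{n+1}$ therefore satisfies either (7) or $b_n^i>1-4/L$. When $n+1<J$, both alternatives give $P_{b_{n+1}}(x^i)=1$, which completes the induction.

Now suppose that $S_J=\emptyset$. The same two alternatives, with $n=J-1$, give $g_0(x^i)\ge\theta^J$ for every $i\in I$.

*The program.* Apply Lemma 4, with starting point $(x^0,\eta)$. The map $Y$ is Lipschitz with constant $L+3\le L_Y$. By Lemma 1, for every schedule, the first component of the trajectory under $Y$ stays within $\eta(L+3)^k$ of the trajectory under $P$. Also $f^*\le\delta/2+2\eta$.

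For small $\eta$, chosen independently of the schedule, $S_J=\emptyset$ thus implies $f(x^i)-f^*\ge\theta^J/2$ for all $i$. Finally, divide the norm by the square root of the dimension and multiply $f$ by $E^{-c}$. This leaves $Y$ and its Lipschitz constant unchanged, and makes the program regular. ■

A method may choose its schedule after seeing the problem. The next theorem removes this advantage. For $0<\epsilon\le1$, let $\Lambda_\epsilon$ be the set of schedules whose entries are integer multiples of $\epsilon/(2k(L_Y+1)^k)$. Then

$$\ln|\Lambda_\epsilon|\le(k+\ln(1/\epsilon))^c.\tag{8}$$

**THEOREM 3** *Consider $N$ regular programs with norms of the same kind. Suppose that, for each schedule in $\Lambda_\epsilon$, one of them is $\epsilon$-hard. Then the product space, with a norm of that kind, carries a regular program that is $\epsilon'$-hard for every schedule. One can take $\epsilon'=\epsilon^3/(c\ln^2(2N))$ for maximum norms and $\epsilon'=\epsilon^3/(cN^2)$ for Euclidean norms.*

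**Proof:** Let the programs be $(C_m,f_m)$, with $f_m^*=0$. On $C=\prod_mC_m$, with the $\ell_\infty$-sum or $\ell_2$-sum norm, use the standard smooth maximum (see [12])

$$f(x)=\mu\ln\sum_me^{f_m(x_m)/\mu},\qquad\mu=\frac{\epsilon}{4\ln(2N)}.$$

This function is convex, $f\ge\max_mf_m$, and $f^*\le\epsilon/4$.

We have $f'=\sum_m\pi_mf_m'$, where the weights $\pi_m$ are positive and sum to one. The linear subproblem therefore splits, and $Y$ is the product of the maps $Y_m$. In particular, $Y$ is single-valued and $L_Y$-Lipschitz.

Given a schedule, round its entries down to obtain a member of $\Lambda_\epsilon$. Choose a block that is $\epsilon$-hard for the rounded schedule. Each row has changed by at most $\epsilon/(2(L_Y+1)^k)$ in $\ell_1$ norm. By Lemma 1, the two trajectories in that block differ by at most $\epsilon/2$. Hence $f(x^i)-f^*\ge\epsilon/4$ for all $i$.

It remains to normalize. The map $x\mapsto\pi$ is $(2/\mu)$-Lipschitz into $\ell_1$, and

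$$f''=\sum_m\pi_mf_m''+\frac1\mu\Big(\sum_m\pi_mf_m'\otimes f_m'-f'\otimes f'\Big).$$

So $\|f'\|$, $\|f''\|$ and the Lipschitz constant of $f''$ are at most $c/\mu^2$. For maximum norms, multiply $f$ by $\mu^2/c$. For Euclidean norms, divide the norm by $\sqrt N$ and multiply $f$ by $\mu^2/(cN^{3/2})$. ■

## 4. Instantiation of the generic construction

We now supply three bases. In the first the norm is a maximum norm, and in the other two it is Euclidean.

### 4.1. The optimal bound in Banach spaces

**THEOREM 4** *For $k\ge L_Y\ge24$, there is a regular program in a space $\ell_\infty^n$ on which every LP-based sequence satisfies*

$$\phi(x^i)\ge f(x^i)-f^*\ge k^{-c}\exp\big(-c\sqrt{k/L_Y}\big),\qquad0\le i\le k.\tag{9}$$

**Proof:** Put $s=\sqrt{k/L}$ and $r=e^{-s}$. For a fixed schedule we build a base of cost $s/5$, with the maximum norm and all weights equal to one.

*The coordinates.* Let $d(i,j)=L\|x^i-x^j\|$. We arrange that

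$$L\,|\lambda_i(\chi)-\lambda_j(\chi)|\le d(i,j)\tag{10}$$

for all $i,j\in I$ and all $\chi:I\to[0,1]$ that are 1-Lipschitz for $d$. This condition is modelled on the behavioural metrics for Markov processes of [3].

Start with the clock, and add coordinates in rounds $m=1,\dots,k$. Let $d_m$ be defined like $d$, using the coordinates present before round $m$. Assume that (10) holds for $d_m$ on $\{0,\dots,m-1\}$. This is trivial for $m=1$.

For each $i<m$, choose $\chi:\{0,\dots,m-1\}\to[0,1]$ that is 1-Lipschitz for $d_m$ and maximizes $|\lambda_m(\chi)-\lambda_i(\chi)|$. Append a coordinate on which $P$ is the McShane extension

$$\Big[\min_{j<m}\big(\chi(j)+L\|x-x^j\|\big)\Big],$$

where the norm is taken over the coordinates present before the round. This function is $L$-Lipschitz and equals $\chi(j)$ at $x^j$ for $j<m$. The new coordinate of $x^j$ is therefore $\lambda_j(\chi)$ for $j\le m$.

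By the induction hypothesis, $d_{m+1}=d_m$ on $\{0,\dots,m-1\}$. By the maximal choice of $\chi$, (10) holds for $d_{m+1}$ at each pair $(m,i)$. This completes the induction.

*The tests.* Let $B(p,R)=\{j\in I:d(j,p)\le R\}$. For each triple $(i,p,q)\in I^3$, put

$$R=2\max\{r,d(p,q)\},\qquad\tau=\lambda_i(B(p,R)),\qquad\psi(x)=\big[2-L\|x-x^p\|/R\big].$$

Include this test if $L\tau\ge r$. If the test is included and $i$ is clean, the set in (5) cannot contain all of $B(p,R)$. Hence

$$\lambda_j(B(p,2R))>\tau/8\quad\text{for some }j\in B(p,R).\tag{11}$$

*The cost.* Let $i$ be clean and $L\lambda_i(T)\ge1$. Let $\nu$ be the restriction of $\lambda_i$ to $T$, normalized to a probability. Then $\nu\le L\lambda_i$. For $p$ in the support of $\nu$ and $q\in I$, put

$$R_q(p)=\max\big\{r,\ \min\{1,d(p,0),\dots,d(p,q)\}\big\},\qquad\gamma_q(p)=\nu\big(B(q,d(p,q))\big).$$

Set $R_{-1}(p)=1$, and note that $R_k(p)=r$. We claim that

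$$R_{q-1}(p)\le38\,R_q(p)/\gamma_q(p).\tag{12}$$

Write $\gamma=\gamma_q(p)$ and $R=2R_q(p)$. The claim is trivial unless $R_q(p)<R_{q-1}(p)$ and $19R<\gamma$, so assume both.

Then $R=2\max\{r,d(p,q)\}$, and $B(p,R)$ contains $B(q,d(p,q))$. Thus $L\lambda_i(B(p,R))\ge\gamma>r$, and the test for $(i,p,q)$ is included. Take $j$ from (11). It satisfies $d(j,q)\le2R$.

Put $R'=17R/\gamma<1$, and apply (10) to

$$\chi(l)=\min\big\{R',\ \max\{0,\,2R+R'-d(l,p)\}\big\}.$$

We obtain

$$L\lambda_q(\chi)\ge R'\gamma/8-2R>0.$$

Some $l<q$ therefore has $d(l,p)<2R+R'\le19R/\gamma$. Since $19R/\gamma\ge r$, this proves (12).

For fixed $q$, the number $\gamma_q(p)$ is the distribution function of $d(\cdot,q)$ under $\nu$, evaluated at $d(p,q)$. Hence $\nu\{\gamma_q\le\alpha\}\le\alpha$ for all $\alpha>0$, and so

$$\sum_p\nu(p)\ln\frac1{\gamma_q(p)}\le1.$$

Now write

$$s=\sum_{q\in I}\ \sum_p\nu(p)\ln\frac{R_{q-1}(p)}{R_q(p)}.$$

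By (12), each inner sum is at most $1+\ln38<5$. It vanishes unless $d(p,q)<1$ for some $p\in T$. At least $s/5$ indices $q$ have this property, so the base has cost $s/5$.

*Conclusion.* Let $J=\lfloor5(k+1)/s\rfloor+1\le7k/s$. Then $S_J=\emptyset$ by Lemma 5, and $\theta^{-J}\le e^{84s}$.

Theorem 2 applies with $E=k^4e^{84s}$, a value that does not depend on the schedule. For each schedule it gives a program that is $\epsilon$-hard, with $\epsilon=E^{-c}$. Take one such program for each member of $\Lambda_\epsilon$. Theorem 3 and (8) give (9). ■

### 4.2. Extension to Hilbert spaces

In the Euclidean case, Theorem 3 cannot afford one block for each schedule. We use instead a random base whose distribution does not depend on the schedule.

**THEOREM 5** *For $k\ge L_Y\ge24$, there is a regular program in a Euclidean space of dimension at most $k^c$ on which every LP-based sequence satisfies*

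$$\phi(x^i)\ge f(x^i)-f^*\ge k^{-c}\exp\big(-c\sqrt{k\ln k/L_Y}\big),\qquad0\le i\le k.\tag{13}$$

**Proof:** *The base.* Put $M=\lceil\sqrt{k/(L\ln k)}\,\rceil\le k$ and $\sigma=k^{-13}$. Append coordinates $z_1,\dots,z_M$ to the clock, giving $z_n$ the weight $k^{-15n}$. Write $x_{(n)}=(w,z_1,\dots,z_n)$. This vector has at most $3k$ entries.

Let $\Delta_m(y)=\max\{0,1-|y/\sigma-m|\}$ for integers $m$. These tent functions sum to one. Define

$$H_n(x)=\langle a_n,x_{(n)}\rangle\quad(0\le n\le M),$$

$$P_{z_{n+1}}(x)=\sum_m\xi_{n,m}\Delta_m(H_n(x))\quad(0\le n<M),$$

where the $\xi_{n,m}$ and the entries of the $a_n$ are independent and uniform on $[0,1]$.

Each weighted coordinate $k^{-15(n+1)}P_{z_{n+1}}$ has Lipschitz constant at most $3k\cdot k^{13}\cdot k^{-15}=3/k$. Hence $P$ is $(L+1)$-Lipschitz in the Euclidean norm.

The tests are

$$\psi(x)=\big[2-|H_M(x)/\sigma-m|\big],\qquad\tau=k^{-2},\qquad m=0,\dots,3k/\sigma.\tag{14}$$

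*A likely event.* Fix a schedule. Write $H_n^i=H_n(x^i)$ and $U_{n,m}^i=\sum_j\lambda_{ij}\Delta_m(H_n^j)$, so that

$$z_{n+1}^i=\sum_m\xi_{n,m}U_{n,m}^i.$$

The vectors $x_{(n)}^i$ are independent of $a_n$, and the finitely supported vectors $U_n^i$ are independent of $\xi_n$. Apply Lemma 2 conditionally, with $\alpha=k^{-4}$. Except with probability at most $(2M+1)k(k+1)k^{-4}\le1/2$, all indices satisfy

$$\|x_{(n)}^i-x_{(n)}^j\|_\infty\le k^4|H_n^i-H_n^j|,\qquad\|U_n^i-U_n^j\|_\infty\le k^4|z_{n+1}^i-z_{n+1}^j|.\tag{15}$$

These maximum norms are unweighted. We show that (15) implies cost $M$.

*The cost.* Let $i$ be clean and $L\lambda_i(T)\ge1$. Some $p\in T$ has $\lambda_{ip}\ge1/(Lk)\ge\tau$. Choose a test in (14) with $\psi(x^p)=1$. Since $i$ is clean, $p$ is not in the set in (5). There is therefore an index $l<p$ with

$$\lambda_{pl}\ge\frac1{8k^3},\qquad|H_M^l-H_M^p|\le3\sigma.\tag{16}$$

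By (15), $\|x_{(M)}^l-x_{(M)}^p\|_\infty\le3k^{-9}$.

We construct indices $p=q_M>q_{M-1}>\dots>q_0$ such that

$$\|x_{(n)}^{q_n}-x_{(n)}^p\|_\infty\le k^{-8}.\tag{17}$$

Suppose that $q=q_{n+1}$ has been found. Choose $m$ with $\Delta_m(H_n^l)\ge1/2$. By (15), (16) and (17),

$$U_{n,m}^q\ge U_{n,m}^p-k^{-4}\ge\frac1{16k^3}-\frac1{k^4}>0.$$

Hence some $q_n<q$ has $\Delta_m(H_n^{q_n})>0$, and so $|H_n^{q_n}-H_n^l|\le2\sigma$. By (15) and the triangle inequality, the left side of (17) is at most $5k^{-9}\le k^{-8}$.

The clocks of all the $q_n$ are within $1/L$ of the clock of $p$. The base therefore has cost $M$.

*Conclusion.* Let $J=\lfloor(k+1)/M\rfloor+1\le3k/M$. Theorem 2 applies to every realization of the base, with

$$E=k^{15M+15}\exp\big(36\sqrt{k\ln k/L}\big)\le k^c\exp\big(c\sqrt{k\ln k/L_Y}\big).$$

It gives a program of dimension at most $k^c$. By Lemma 5, this program is $\epsilon$-hard, with $\epsilon=E^{-c}$, for every schedule that satisfies (15).

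Draw $N=\lceil\log_2|\Lambda_\epsilon|\rceil+1$ independent bases. With probability at least $1-|\Lambda_\epsilon|2^{-N}>0$, each member of $\Lambda_\epsilon$ satisfies (15) for one of them. By (8), $N\le k^c$. Theorem 3 now gives (13). ■

**COROLLARY 1** *Let $L_Y\ge24$ and $\epsilon\le L_Y^{-c}$. Consider monotone problems with $D\le1$, $L_F\le1$ and an $L_Y$-Lipschitz map $Y$. In reflexive Banach spaces, the worst-case number of subproblems that the best LP-based sequence needs to reach $\phi\le\epsilon$ is*

$$\Theta\big(L_Y\ln^2(1/\epsilon)\big).$$

*In Hilbert spaces this number is at most of the same order, and at least a constant multiple of*

$$\frac{L_Y\ln^2(1/\epsilon)}{\ln(L_Y\ln(1/\epsilon))}.$$

**Proof:** The upper bound is Theorem 1. For the lower bounds, put $\ell=\ln(1/\epsilon)$. Take $k=\lfloor aL_Y\ell^2\rfloor$ in (9), and $k=\lfloor aL_Y\ell^2/\ln(L_Y\ell)\rfloor$ in (13). For a small absolute constant $a$, the exponential factors exceed $\sqrt\epsilon$. Once $\ell$ exceeds a large multiple of $\ln L_Y$, we also have $k\ge L_Y$ and $k^{-c}>\sqrt\epsilon$. ■

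### 4.3. A remark on stepsize rules

The rate of Theorem 1 cannot be obtained by tuning the stepsizes in (3).

**THEOREM 6** *For $k\ge L_Y\ge24$, there is a regular program in a Euclidean space on which iteration (3), with arbitrary stepsizes in $[0,1]$, satisfies*

$$\phi(x^i)\ge f(x^i)-f^*\ge k^{-c},\qquad0\le i\le k.\tag{18}$$

**Proof:** Take the base formed by the clock alone. Use the tests (14), with $H(x)=\sum_mw_m$ in place of $H_M$. This base has size $k^{15}$.

The schedule of (3) satisfies $\lambda_{ij}\le t_j$. Along its trajectory under $P$, we have $[Lw_m]\ge w_m$ and $w_k=0$. Therefore

$$H(x^{j+1})-H(x^j)\ge t_j.$$

Suppose that $S_1\ne\emptyset$. The argument leading to (16), with $T=I$, gives $l<p$ such that

$$\frac1{8k^3}\le\lambda_{pl}\le t_l\le H(x^p)-H(x^l)\le3k^{-13}.$$

This is impossible. Hence $S_1=\emptyset$ for all such schedules, and Theorem 2 applies with $J=1$. ■

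The programs above depend on $k$. In infinite dimension, one program serves for all $k$.

**COROLLARY 2** *Let $L_Y\ge24$. There is a regular program in a separable reflexive Banach space on which every LP-based sequence satisfies (9) for all $k\ge L_Y$. There is a regular program in $\ell_2$ on which, for all $k\ge L_Y$, every LP-based sequence satisfies (13) and every sequence (3) satisfies (18). On these programs no LP-based sequence converges geometrically, either in gap or in distance to the solution set.*

**Proof:** For each $k\ge L_Y$, take the program $(C_k,f_k)$ of Theorem 4. Translate it so that its starting point is $0$ and its optimal value is $0$. Replace it by the set $k^{-1}C_k$ and the function $x\mapsto k^{-3}f_k(kx)$.

The $\ell_2$-sum of the underlying finite-dimensional spaces is separable and reflexive. In it, take the product of the sets and the sum of the functions. The product is compact and has diameter at most one. The maps $F$, $F'$ and $Y$ act blockwise, so the program is regular.

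An LP-based sequence projects onto an LP-based sequence in each block. Hence (9) holds with a larger constant $c$.

For $\ell_2$, use the blocks of Theorems 5 and 6 together. A sequence (3) projects onto a sequence (3) in each block. ■

**Remark.** The lower bounds concern the class of Definition 1. They do not cover methods that use projections, or that solve linear programs whose cost vector is not a value of $F$ at an iterate. The dimension of the examples grows with $k$, and no claim is made for fixed dimension. We do not know whether the factor $\ln k$ in (13) can be removed.
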